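# Minimax Learning of DAG Structures in Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, how many observations are needed to recover a linear directed acyclic graph (DAG) whose errors have regularly varying tails. The result covers every tail index $\theta>0$ and places no restriction on degrees or depth. For $p$ nodes, bounded positive coefficients of size at least $\beta$, and Pareto-type tails, the answer is $p+(p\log p/\beta^2)^{\theta/2}$ if $\theta<2$, $p/\beta^2$ if $\theta=2$, and $p\log p/\beta^2$ if $\theta>2$. Here $\beta$ may decay polynomially in $p$. The previous guarantee required $\theta>2$ and more than $p^2$ observations. Our optimal procedure runs in polynomial time when $\theta>2$. When $\theta\le2$, a polynomial-time version needs $O(p^{1+\omega}/\beta^2)$ observations, for any fixed $\omega>0$.

*Key words and phrases:* Causal discovery, infinite variance, minimax sample size, regular variation, topological layers.

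## 1. Introduction

In a linear causal model with heavy-tailed errors, a large shock passes from a variable to its descendants but not to its ancestors. Gnecco et al. (2021) used this asymmetry to estimate a causal order among a fixed number of variables.

Zhou et al. (2024) turned to the complete graph and let the number of nodes $p$ grow. Their TopHeat algorithm finds the topological layers and then selects edges by conditional independence tests. Their main result, Theorem 4, states that it is consistent without restrictions on the graph when $\theta>2$ and $n=\Omega(p^{4/(2-\gamma)})$, where $\gamma\in(0,1)$ is a tuning exponent. It also assumes second-order tail conditions, smooth conditional distributions and lower bounds on two dependence signals. It does not cover the Cauchy errors of their simulations, and it has no accompanying lower bound.

In this paper, we find the minimax sample size for exact recovery under every regularly varying tail. For Pareto-type tails the orders are as follows.

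| Tail index | Minimax sample size | For fixed $\beta$ | Zhou et al. (2024) |
|---|---|---|---|
| $0<\theta<2$ | $p+(p\log p/\beta^2)^{\theta/2}$ | $p$ | not covered |
| $\theta=2$ | $p/\beta^2$ | $p$ | not covered |
| $\theta>2$ | $p\log p/\beta^2$ | $p\log p$ | $p^{4/(2-\gamma)}$ |

The main contribution has three parts. First, we give a criterion for the layers that remains usable when total effects grow exponentially with depth. Second, we construct a regression estimator that keeps the fast infinite-variance rate when its dimension is proportional to the sample size. Third, we prove a matching lower bound, for which three layers suffice.

Section 2 defines the model, Section 3 gives the algorithm, and Section 4 states the guarantees. Section 5 discusses what remains open. All proofs are in the Supplementary Material below.

### 1.1 Related methods

Recent work on heavy-tailed causal models includes the ordering method of Krali (2025), the confidence graphs of Bücher and Krali (2026), and the minimum ratio estimator of Routh (2026). These concern orders or ancestral relations in fixed dimension. Shah et al. (2026) prove population correctness of a top-down regression method for identically distributed errors with a known density, which may be Cauchy.

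For growing $p$, Wang and Drton (2020) treat log-concave errors and controlled in-degree. Zhao et al. (2022) use moment conditions and control the Markov blankets. Oh et al. (2025) obtain the optimal order $d\log(p/d)$ for sub-Gaussian errors and in-degree $d$. These bounds can be smaller than ours on sparse graphs, but none covers infinite variance.

Several of our ingredients have earlier sources. The layerwise scheme follows Gao et al. (2020) and Zhou et al. (2024). Regressing out known ancestors follows Shimizu et al. (2011), and our tail criterion adapts that of Gnecco et al. (2021). The rate $n^{-1/\theta}$ for M-estimation in fixed dimension is classical (Davis et al., 1992). Our regression proof combines the likelihood-ratio method of Ibragimov and Has'minskii (1981) with leave-out and invariance arguments of the kind used by El Karoui et al. (2013). We also use least quantile fitting (Rousseeuw, 1984) and iterative outlier removal (Dunagan and Vempala, 2004).

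## 2. Heavy-tailed DAG

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,p\}$, and let
$$X_m=\sum_{j\in\mathrm{pa}_m}\beta_{mj}X_j+\varepsilon_m,\qquad m\in\mathcal V,\tag{2.1}$$
with independent errors. Write $\mathbf B=(\beta_{mj})$ and $\boldsymbol\Pi=(\pi_{mj})=(\mathbf I-\mathbf B)^{-1}$. The layers $\mathcal A_t$ are defined by $\mathcal S_0=\emptyset$ and
$$\mathcal C_t=\mathcal V\setminus\mathcal S_t,\qquad \mathcal A_t=\{m\in\mathcal C_t:\mathrm{pa}_m\subset\mathcal S_t\},\qquad \mathcal S_{t+1}=\mathcal S_t\cup\mathcal A_t .$$

Fix $M\ge1$ and a reference variable $\xi\ge1$ with tail $H(y)=P(\xi>y)=h(y)y^{-\theta}$. Here $\theta>0$ and $h$ is any slowly varying function.

**Assumption 1.** For each $m$ there is a $\mu_m\in\mathbb R$ such that $M^{-1}H(y)\le P(|\varepsilon_m-\mu_m|>y)\le MH(y)$ for all $y\ge1$.

**Assumption 2.** Every edge satisfies $\beta\le\beta_{mj}\le M$, where $p^{-M}\le\beta\le1/4$.

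Let $\mathcal M(p,\beta)$ be the class of these models. Positive coefficients are also the setting of Zhou et al. (2024). Assumption 1 is a uniform version of their tail condition, applied to absolute values. The errors may be skewed or discrete, and may have different laws. Assumption 2 takes the place of their signal conditions, so the two sets of hypotheses are not nested.

Define $\psi(t)=E\min(t^2\xi^2,1)$, let $a_n$ solve $n\psi(1/a_n)=1$, and put
$$N(p,\beta)=p+\frac1{\psi\big(\beta/\sqrt{p\log p}\,\big)}.\tag{2.2}$$
If $H(y)\asymp y^{-\theta}$, then near zero $\psi(t)$ has order $t^\theta$, $t^2\log(1/t)$ or $t^2$ according as $\theta<2$, $\theta=2$ or $\theta>2$. This gives the table.

We fix $\omega\in(0,1/3]$, which enters the sample size only in the polynomial-time version for $\theta\le 2$. The positive constants $c,C$ depend only on $H,M,\omega$ and may change between occurrences. All $o(1)$ terms refer to $p\to\infty$ and are uniform over $\beta$ and the class.

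## 3. Two-step DAG learning algorithm

From $6n$ observations, form $3n$ differences of disjoint pairs and divide them into three batches of size $n$. The differences satisfy (2.1) with symmetric errors. Until Section S4, $X$ and $\varepsilon$ denote these symmetrized variables.

For a vector $v$, put $\Psi(v)=\sum_k\psi(v_k)$. Define its *scale* $s(v)$ by $\Psi(v/s(v))=1/2$, with $s(0)=0$. We also call $s(v)$ the scale of $v^\top\varepsilon$.

### 3.1 Reconstruction of topological layers

Fix $t$ and write $\mathcal S=\mathcal S_t$. For $j\in\mathcal C_t$, let $R_j=\sum_{k\in\mathcal C_t}\pi_{jk}\varepsilon_k$, and let $s_j$ be its scale.

**Lemma 1.** *For $j\in\mathcal C_t$ there is a vector $b_j$ such that, for every $b\in\mathbb R^{\mathcal S}$,*
$$X_j-b^\top X_{\mathcal S}=R_j+u^\top\varepsilon_{\mathcal S},\qquad\text{where}\quad b_j-b=(\mathbf I-\mathbf B_{\mathcal{SS}})^\top u.\tag{3.1}$$
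*If $m\in\mathcal A_t$, then $R_m=\varepsilon_m$ and $b_m=(\beta_{mk})_{k\in\mathcal S}$. Every other $m\in\mathcal C_t$ has a parent $j\in\mathcal C_t$, with $\pi_{mj}\ge\beta$. Whenever $j$ is an ancestor of $m$,*
$$\pi_{jm}=0,\qquad \pi_{mk}\ge\pi_{mj}\pi_{jk}\quad\text{for all }k.\tag{3.2}$$

Section 3.2 supplies estimates $\hat b_j,\hat s_j$ from the first two batches. Put $Y_j=(X_j-\hat b_j^\top X_{\mathcal S})/\hat s_j$. For $k\in\mathcal S$, retain the $Y_k$ computed when $k$ received its layer. The following two criteria are evaluated on the third batch.

*Tail criterion.* Let $\kappa=1/\{2\max(\theta,2)\}$, and set
$$x=p^\kappa/\beta,\quad\tau=H(x)p^{-\omega\theta/6}\quad(\theta\le2);\qquad x=p^\kappa,\quad\tau=H(x)/\sqrt{\log p}\quad(\theta>2).$$
We say that $j$ *forces* $m$ if the empirical frequency of
$$\Big\{|Y_j|>x,\quad |Y_m|\le p^{\kappa/2},\quad \max_{k\in\mathcal S}|Y_k|\le a_np^{\kappa/2}\Big\}\tag{3.3}$$
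is at most $\tau$. The last restriction excludes large shocks in earlier layers, which the regression removes only imperfectly.

*Slope criterion.* When $\theta>2$, a weak edge may be invisible in the observed extremes. For a constant $K$, let $f_1$ clip its argument to $[-K,K]$, and define $f_2$ so that $f_1+f_2$ clips it to $[-2K,2K]$. Put
$$\Delta_{jm}=\frac{E\{Y_jf_1(Y_m)\}}{E\{Y_mf_1(Y_m)\}}-\frac{E\{Y_jf_2(Y_m)\}}{E\{Y_mf_2(Y_m)\}}.\tag{3.4}$$
The estimate $\hat\Delta_{jm}$ replaces each expectation by a median of $\lceil40\log p\rceil$ block means.

### 3.2 The algorithm

Let $c_0$ be the constant of Lemma S1. Let $Q_j(b)$ be the empirical $(1-c_0/2)$-quantile of $|X_j-b^\top X_{\mathcal S}|$ in the first batch, and let $r_i(b)$ be the residuals in the second. We use one of three regression rules. The constants $K,K_1,\dots,K_5$ are chosen in the proofs.

**(R1), for $\theta>2$.** Let $\hat b_j$ minimize $\sum_i|r_i(b)|$, breaking ties by $\sum_ir_i(b)^2$. Put $\hat s_j=Q_j(\hat b_j)$.

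**(R2), for $\theta\le2$.** Put $\hat s_j=\inf_bQ_j(b)$. Draw $\hat b_j$ from the density proportional to
$$\mathbf 1\{Q_j(b)\le K_3\hat s_j\}\,\exp\Big[\frac1{10}\sum_{i=1}^n\exp\Big\{-\frac{r_i(b)^2}{(K_4\hat s_j)^2}\Big\}\Big].\tag{3.5}$$

**(R3), for $\theta\le2$.** In the second-batch design matrix of $X_{\mathcal S}$, repeatedly delete the first row whose current leverage exceeds $K_5p\log p/n$. Apply (R1) to the remaining rows.

If $\mathcal S=\emptyset$, there is no regression and $\hat s_j=Q_j$.

**Algorithm 1.** Start from $\mathcal S=\emptyset$ and repeat until $\mathcal S=\mathcal V$.

1. *Layer step.* Compute $\hat b_j,\hat s_j,Y_j$ for all $j\notin\mathcal S$. Call such a $j$ *admissible* if $\theta\le2$ or $\hat s_j\le K_2$. Discard $m\notin\mathcal S$ if one of the following holds:
   - (i) $\hat s_m>K_1$;
   - (ii) some admissible $j\ne m$ forces $m$, while $m$ does not force $j$;
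   - (iii) $\theta>2$ and $\hat\Delta_{jm}>\beta(\log p)^{-1/4}$ for some $j\notin\mathcal S$.

   The nodes not discarded form the next layer.
2. *Edge step.* Give each $m$ in this layer the parents $\{k\in\mathcal S:\hat b_{mk}>\beta/2\}$. Add the layer to $\mathcal S$.

The algorithm reports failure if a step is undefined or a layer is empty. Under (R1) or (R3), it solves $O(p^2)$ linear and convex quadratic programs and performs polynomially many other operations. We make no such claim for (R2), whose density need not be log-concave.

## 4. Theoretical Guarantees

Take $n=\lceil C_0N(p,\beta)\rceil$ under (R1) or (R2), where $C_0$ is a sufficiently large constant. Under (R3), take $n=\lceil p^{1+\omega}/\beta^2\rceil$. Extra observations are ignored. Throughout, $p$ exceeds a constant $p_0$.

**Proposition 1.** *Suppose Assumptions 1–2 hold. Apply the regression rule at the true sets $\mathcal S_t$, and let $u$ correspond to $\hat b_j$ in (3.1). With probability $1-O(p^{-c})$, for all $t$ and $j\in\mathcal C_t$,*
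$$\hat s_j\asymp s_j,\qquad s(u)\le s_j,\qquad\|\hat b_j-b_j\|_\infty\le C\|u\|_2\sqrt{\log p},$$
*and*

- *under (R1) and (R2), $\|u\|_2\le Cs_j\sqrt p/a_n$;*
- *under (R2), also $\|u\|_\infty\le Cs_j(\log p)^{2/\theta}/a_n$;*
- *under (R3), $\|u\|_2\le s(u)\le s_j\beta p^{-\omega/3}$.*

*The constants in these bounds do not depend on $C_0$.*

No condition number of $X_{\mathcal S}$ appears, because the rules are equivariant under linear changes of the predictors.

**Theorem 1.** (Layer recovery) *Under Assumptions 1–2, Algorithm 1 recovers all layers with probability $1-O(p^{-c})$.*

**Theorem 2.** (Graph recovery) *For every $\theta>0$, Algorithm 1 with (R1) or (R2) uses at most $CN(p,\beta)$ observations and satisfies*
$$\inf_{\mathcal M(p,\beta)}P(\hat{\mathcal G}=\mathcal G)\ge1-p^{-c}.$$
*It runs in polynomial time if $\theta>2$. If $\theta\le2$, rule (R3) gives the same conclusion in polynomial time from at most $Cp^{1+\omega}/\beta^2$ observations.*

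A majority vote over $r$ independent runs has error at most $(4p^{-c})^{r/2}$. When $p<p_0$, one may first add simulated isolated nodes. Thus recovery is also consistent for fixed $p$ as the sample size grows.

**Theorem 3.** (Lower bound) *Suppose $M$ exceeds a constant depending on $H$. Every estimator based on at most $cN(p,\beta)$ observations satisfies*
$$\sup_{\mathcal M(p,\beta)}P(\hat{\mathcal G}\ne\mathcal G)\ge1/2.$$
*This remains true if the layers and the error laws are known.*

Theorems 2 and 3 show that the minimax sample size has order $N(p,\beta)$.

## 5. Conclusion

At fixed edge strength, exact recovery needs order $p$ observations when $\theta<2$ and order $p\log p$ when $\theta>2$. We have not attained the exact order in polynomial time for $\theta\le2$. The layer step uses positive coefficients, and the tuning uses $H$, $M$ and $\beta$. The constants were chosen for the proofs, and we make no claim about numerical performance.

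## Supplementary Material

### S1. Preliminary results

*Proof of Lemma 1.* The set $\mathcal S$ contains the ancestors of its members, so $\varepsilon_{\mathcal S}=(\mathbf I-\mathbf B_{\mathcal{SS}})X_{\mathcal S}$. Substitution in $X=\boldsymbol\Pi\varepsilon$ gives (3.1) and the assertion about $\mathcal A_t$. The other assertions follow from acyclicity and from the expression of $\pi_{mk}$ as a sum of positive path weights. The paths through $j$ contribute $\pi_{mj}\pi_{jk}$. ∎

By Karamata's theorem, $\psi$ is regularly varying at zero with index $\theta\wedge2$. Potter's bounds (Bingham et al., 1987) give, for $\lambda\ge1$,
$$\psi(t/\lambda)\le C_a\lambda^{-a}\psi(t)\quad(|t|\le1,\ a<\theta\wedge2),\qquad H(\lambda y)\le C_a\lambda^{-a}H(y)\quad(y\ge1,\ a<\theta).\tag{S.1}$$
We often take $a=\alpha:=(\theta\wedge2)/2$. Also, $\psi(\sqrt t)$ is concave, $\psi(\lambda t)\le\lambda^2\psi(t)$, and $\psi(t)\ge\min(t^2,1)$.

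It follows that $s$ is homogeneous and nondecreasing in each $|v_k|$, and that $s(v)\ge\|v\|_2$. For vectors with disjoint supports, $s(v+v')\le C\max\{s(v),s(v')\}$. If $\theta>2$, then $s(v)\asymp\|v\|_2$ and $a_n\asymp\sqrt n$.

For independent copies $e',e''$ of an original error minus its $\mu_m$,
$$P(|e'|>y+C)\,P(|e''|\le C)\le P(|e'-e''|>y)\le2P(|e'|>y/2).$$
Hence the symmetrized errors satisfy $P(|\varepsilon_k|>y)\asymp H(y)$ for all $y>0$. Integration gives $E\min(t^2\varepsilon_k^2,1)\asymp\psi(t)$.

**Lemma S1.** *There are constants $c_0\in(0,1/10)$ and $\delta\in(0,1)$ such that the following hold for $v\ne0$ and $y\ge1$.*

*(a) $c\min\{\Psi(v),1\}\le E\min\{(v^\top\varepsilon)^2,1\}\le C\Psi(v)$.*

*(b) $P\{|v^\top\varepsilon|>c_0s(v)\}\ge c_0$, and $P\{|v^\top\varepsilon|>ys(v)\}\le C_ay^{-a}$ for $a<\theta\wedge2$.*

*(c) If $s(v)=O(1)$, then $P(|v^\top\varepsilon|>y,\ \max_k|v_k\varepsilon_k|\le\delta y)\le Cy^{-\theta-2}$.*

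*(d) If $\theta\le2$, $s(v)\asymp1$ and $y\le p^{O(1)}$, then $\sum_kP(|v_k\varepsilon_k|>y)=y^{-\theta}p^{o(1)}$.*

*(e) If $\theta>2$ and $s(v)=O(1)$, then $\sum_kP(|v_k\varepsilon_k|>y)\le C\|v\|_2^2H(y)$ and $P(|v^\top\varepsilon|>y)\le CH(y)$.*

*Proof.* For the upper bound in (a), truncate each summand at one. The probability that any summand changes and the variance of the truncated sum are both at most $C\Psi(v)$.

For the lower bound, put $T=\sum_kv_k^2\varepsilon_k^2$. Given the absolute values of the errors, the Paley–Zygmund inequality gives $(v^\top\varepsilon)^2\ge T/4$ with probability at least $3/16$. Moreover,
$$E\min(T,1)\ge1-\prod_kEe^{-v_k^2\varepsilon_k^2}\ge1-e^{-c\Psi(v)}.$$
Part (b) follows from (a) and (S.1).

For (c), the summands truncated at $\delta y$ are symmetric and have total variance $V\le Cy^{2-\alpha}$. Bennett's inequality bounds the probability by $2\{eV/(\delta y^2)\}^{1/\delta}$. Take $\delta=\alpha/(\theta+2)$.

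For (d), by (S.1) the coordinates with $|v_k|<p^{-4/\theta}$ contribute $O(1/p)$ to $\Psi(v)$ and $O(H(y)/p)$ to the sum. For all other coordinates, regular variation gives $H(y/|v_k|)=y^{-\theta}\psi(v_k)p^{o(1)}$ uniformly. Now use $\Psi(v)\asymp1$.

Part (e) follows from (S.1) with $a=2$, together with (c). ∎

### S2. Proof of Proposition 1

The sets $\{|v^\top\varepsilon|>y\}$ form a class of VC dimension $O(p)$. With probability at least $1-e^{-p}$, all their empirical frequencies in a batch are within $C\sqrt{p/n}$ of their probabilities. Let $\Omega_1,\Omega_2$ be the events that these deviations are at most $c_0/4$ in batches one and two. We may work on these events.

On $\Omega_1$, Lemma S1(b) provides a constant $\Lambda\ge1$ with the following property:
$$Q_j(b)\text{ is within a factor }\Lambda\text{ of the scale of }R_j+u^\top\varepsilon_{\mathcal S},\text{ for all }t,j,b.\tag{S.2}$$
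In particular, $s_j/\Lambda\le\inf_bQ_j(b)\le\Lambda s_j$.

Fix $t,j$ with $\mathcal S\neq\emptyset$. Let $\mathbf Z$ be the second-batch matrix of $\varepsilon_{\mathcal S}$, and let $e$ be the vector of the corresponding values of $R_j$. They are independent, and the residual vector is $e+\mathbf Zu$.

#### Step 1: rule (R2)

Condition on the first batch, in $\Omega_1$, and measure $e$ and $u$ in units of $K_4\hat s_j$. Let $\mathcal D$ be the set of $u$ allowed by the indicator in (3.5).

By (S.2), a large $K_3$ ensures that $\mathcal D$ contains every $u$ whose scale is at most that of $e$. In the new units, the scale of $e$ lies between $1/(\Lambda K_4)$ and $\Lambda/K_4$, and $s(u)\le\Lambda K_3/K_4$ on $\mathcal D$. Choose $K_4$ large and put $\eta=(2\Lambda K_4)^{-2}$. Then
$$\{\Psi\le2\eta\}\subset\mathcal D\subset\{\Psi\le1/2\}.\tag{S.3}$$
By Lemma S1(b), we may also arrange that $P\{|(e+\mathbf Zv)_i|>1/2\}\le1/40$ whenever $\Psi(v)\le\eta$. Call a residual vector *regular* if at most $n/20$ entries exceed $1/2$ in absolute value. On $\Omega_2$, all these vectors $e+\mathbf Zv$ are regular.

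Write $g(r)=\exp(-r^2)$, and for a vector $r$ put $w(r)=\exp\{\sum_ig(r_i)/10\}$. The draw $u$ has density proportional to $w(e+\mathbf Zu)$ on $\mathcal D$.

*A one-row bound.* Let $D(r,y)=g(r)-\{g(r+y)+g(r-y)\}/2$. Since $0\le g\le1$, $|g'|\le1$ and $|g''|\le2$,
$$|D(r,y)|\le\min(y^2,1),\qquad|g(r+y)-g(r)|\le\min(|y|,1).\tag{S.4}$$
For $|r|\le1/2$,
$$D(r,y)=e^{-r^2}\{1-e^{-y^2}\cosh(2ry)\}\ge e^{-1/4}(1-e^{-y^2/2})\ge0.3\min(y^2,1).$$
Let $Y$ be symmetric and put $\nu=E\min(Y^2,1)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$E\exp[\{g(r+Y)-g(r)\}/10]\le\begin{cases}1-0.02\nu,&|r|\le1/2,\\1+0.11\nu,&\text{otherwise}.\end{cases}$$
Over a regular vector, the product of these bounds is at most $\exp(-n\nu/100)$.

Let $J\subset\mathcal S$ have size $l\ge1$. By Lemma S1(a), there is a constant $c_1>0$ such that, for fixed regular $r$ and $z\in\mathbb R^J$ with $\Psi(z)\le1/2$,
$$E\,w(r+\mathbf Z_Jz)\le w(r)\exp\{-2c_1n\Psi(z)\}.\tag{S.5}$$

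*Leaving out the columns in $J$.* For $v\in\mathbb R^{\mathcal S\setminus J}$ write $r_v=e+\mathbf Z_{\mathcal S\setminus J}v$. Define
$$L_J=\int_{\Psi(v)\le\eta}w(r_v)\,dv,\qquad U_J=\int_{\Psi(v)\le\eta}\int_{\Psi(z)\le1/2}e^{c_1n\Psi(z)}w(r_v+\mathbf Z_Jz)\,dz\,dv.$$
When $J=\mathcal S$, the integral over $v$ is omitted. Let $\Omega_J\supset\Omega_2$ be the event that $r_v$ is regular whenever $\Psi(v)\le\eta$. The pair $(e,\mathbf Z_{\mathcal S\setminus J})$ determines $\Omega_J$ and $L_J$, and is independent of $\mathbf Z_J$. Thus (S.5) gives
$$E(\mathbf 1_{\Omega_J}U_J/L_J)\le\Big(\int_{-1}^1e^{-c_1n\psi(z)}dz\Big)^l\le(C/a_n)^l.\tag{S.6}$$
The last inequality uses the following consequence of (S.1):
$$n\psi(\lambda/a_n)\ge c\lambda^\alpha\qquad(1\le\lambda\le a_n).\tag{S.7}$$

To bound the normalizing constant, let $\langle\cdot\rangle$ denote the average over $z\in[-1/a_n,1/a_n]^J$. On this cube $\Psi(z)\le p/n\le\eta$, provided $C_0$ is large. Put $W_J=\sum_i\langle\min\{(\mathbf Z_Jz)_i^2,1\}\rangle$. By (S.3), Jensen's inequality, symmetry of the cube and (S.4),
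$$\int_{\mathcal D}w(e+\mathbf Zu)\,du\ge(2/a_n)^l\int_{\Psi(v)\le\eta}\langle w(r_v+\mathbf Z_Jz)\rangle\,dv\ge(2/a_n)^le^{-W_J/10}L_J.\tag{S.8}$$
The variable $W_J$ is a sum of independent $[0,1]$-valued variables, and $EW_J\le Cl$ by Lemma S1(a). Hence $Ee^{W_J/10}\le C^l$.

By (S.8), the conditional expectation of $\mathbf 1\{\Psi(u_{\mathcal S\setminus J})\le\eta\}e^{c_1n\Psi(u_J)}$ given the data is at most $(a_n/2)^le^{W_J/10}U_J/L_J$. Apply conditional Jensen to the square root, followed by Cauchy–Schwarz and (S.6). This yields
$$E\Big[\mathbf 1_{\Omega_2}\mathbf 1\{\Psi(u_{\mathcal S\setminus J})\le\eta\}\,e^{c_1n\Psi(u_J)/2}\Big]\le C^l.\tag{S.9}$$

*Ordering the coordinates.* There are at most $(ep/l)^l$ sets of size $l$, and $(ep/l)^l\ge p$. Apply Markov's inequality to (S.9) at level $(ep/l)^{-6l}$ and take a union bound. On $\Omega_2$, outside an event of probability $p^{-4}$, every $J$ satisfies
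$$\Psi(u_{\mathcal S\setminus J})\le\eta\quad\Longrightarrow\quad n\Psi(u_J)\le Cl\log(ep/l).$$
For $J=\mathcal S$ the premise is automatic, so $\Psi(u)\le Cp/n\le\eta$. The premise therefore holds for every $J$.

Now let $J$ index the $l$ coordinates of largest absolute value. By (S.7), the $l$-th largest satisfies
$$|u|_{(l)}\le C\{\log(ep/l)\}^{1/\alpha}/a_n.$$
Since $\sum_{l\le p}\{\log(ep/l)\}^{2/\alpha}\le Cp$, both bounds for (R2) follow on restoring the units.

#### Step 2: rules (R1) and (R3)

Now measure $e$ and $u$ in units of $s_j$. Each $e_i$ is a difference of two independent copies of one variable, and $P(|e_i|\le C)\ge1/2$. That variable therefore has mass at least $1/2$ in some interval of length $2C$. Dividing the interval into pieces of length at most $y$ and applying Cauchy–Schwarz gives $P(|e_i|\le y)\ge c\min(y,1)$. By symmetry,
$$E(|e_i+z|-|e_i|)=E(|z|-|e_i|)_+\ge c\min(z^2,|z|).$$

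Condition on $\mathbf Z$, which determines the set $I$ of rows used. Put $F(z)=\sum_{i\in I}(|e_i+z_i|-|e_i|)$. Let $\sigma$ be a vector of independent random signs, and let $q=4\log p$. For a bounded set $\mathcal Z$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\Big\|\sup_{\mathcal Z}|F-EF|\Big\|_{L^q}\le4\mathcal R,\qquad \mathcal R=\Big\|\sup_{z\in\mathcal Z}|\sigma^\top z|\Big\|_{L^q}.$$
Consequently, with conditional probability at least $1-p^{-4}$,
$$F(z)\ge c\sum_{i\in I}\min(z_i^2,|z_i|)-C\mathcal R\qquad\text{for all }z\in\mathcal Z.\tag{S.10}$$
Also, on $\Omega_2$, Lemma S1(b) gives, for every $u$,
$$\#\{i\le n:|(\mathbf Zu)_i|\ge c_0s(u)\}\ge3c_0n/4.\tag{S.11}$$

*Rule (R1).* Choose $a\in(1,2]$ with $2a<\theta$, so that $E\|\varepsilon\|_2^{2a}\le Cp^a$. Independent centered variables in a Hilbert space satisfy $E\|\sum_iT_i\|^a\le C\sum_iE\|T_i\|^a$. Apply this to the centered copies of $\|\varepsilon\|_2^2$, and of $\varepsilon\varepsilon^\top$ in Frobenius norm. With probability $1-O(n^{1-a}\log^ap)$, simultaneously for all $\mathcal S$,
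$$\|\mathbf Z\|_F^2\le Cnp,\qquad\|\mathbf Z\|_{\rm op}^2\le Cnp/\log p.$$

Take $\mathcal Z=\{\mathbf Zu:\|u\|_2=\rho\}$ with $\rho\le1$. Concentration for Rademacher sums gives
$$\mathcal R\le C\rho(\|\mathbf Z\|_F+\sqrt q\,\|\mathbf Z\|_{\rm op})\le C\rho\sqrt{np}.$$
By (S.10) and (S.11), $F\ge cn\rho^2-C\rho\sqrt{np}$ on $\mathcal Z$. This is positive when $\rho$ is a large constant times $\sqrt{p/n}$. Since $F$ is convex and $F(0)=0$, every minimizer satisfies $\|u\|_2<\rho$, as required.

*Rule (R3).* Put $\ell=K_5p\log p/n$. With probability at least $1-1/p$, all second-batch errors have absolute value at most $p^C$. Then $\det(\mathbf Z^\top\mathbf Z)\le p^{Cp}$.

Leverages are the same for the observed design and for $\mathbf Z$. Each deletion multiplies the determinant by at most $1-\ell$. By (S.11), the determinant is still at least one after any $\lceil c_0n/4\rceil$ deletions. For large $K_5$ we have $(1-\ell)^{c_0n/4}p^{Cp}<1$, so at most $c_0n/4$ rows are deleted. Another application of (S.11) gives
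$$\|\mathbf Z_Iu\|_1\ge cn\,s(u).\tag{S.12}$$

Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf Z_I$. Its rows have norm at most $\sqrt\ell$. Let $\mathcal Z$ consist of the vectors in this space with $\|z\|_1=n\rho$, where $\rho\le1$. On $\mathcal Z$ we have $|\sigma^\top z|\le n\rho\|\mathbf P\sigma\|_\infty$. Since $\log n=O(\log p)$, it follows that $\mathcal R\le Cn\rho\sqrt{\ell\log p}$.

The inequality $\min(z^2,|z|)\ge\rho|z|-\rho^2/4$ bounds the sum in (S.10) below by $3n\rho^2/4$. Thus $F>0$ on $\mathcal Z$ when $\rho$ is a large constant times $\sqrt{\ell\log p}$. Convexity and (S.12) give
$$s(u)\le C\sqrt{p/n}\,\log p\le\beta p^{-\omega/3}.$$

#### Step 3: the common assertions

Take a union bound over the at most $p^2$ pairs $(t,j)$. Under (R1) and (R2), concavity gives
$$\Psi(u/s_j)\le p\,\psi(C/a_n)\le C^2p/n\le1/2.$$
Hence $s(u)\le s_j$ under all three rules, and (S.2) gives $\hat s_j\asymp s_j$.

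Finally, change the sign of one error column $k\in\mathcal S$ in both batches. This preserves the joint law and leaves $R_j$ unchanged. Each rule depends only on residual vectors, leverages and Lebesgue measure, so the change reverses the sign of $u_k$ alone, in law for (R2). It also preserves the event that the rule is defined.

On that event, the signs of $u$ are therefore independent and uniform given its absolute values. By (3.1), each coordinate of $\hat b_j-b_j$ is a linear form in $u$ with deterministic coefficients bounded by $M$. By Hoeffding's inequality, its absolute value exceeds $M\|u\|_2\sqrt{10\log p}$ with probability at most $2p^{-5}$. A union bound completes the proof. ∎

### S3. Proofs of Theorems 1 and 2

Compute all statistics at the true sets $\mathcal S_t$. If every resulting decision is correct, induction shows that the algorithm visits exactly these sets.

Condition on the first two batches and the regression estimates, in the event of Proposition 1. Write $Y_j=\sum_kv_{jk}\varepsilon_k$. Then $s(v_j)\asymp1$, $\hat s_j\ge c$, and $v_{jk}=\pi_{jk}/\hat s_j$ for $j,k\in\mathcal C_t$. A retained $Y_k$, $k\in\mathcal S$, depends only on $\varepsilon_{\mathcal S}$ and has $v_{kk}\asymp1$. Choose $K_1$ so that $\hat s_m\le K_1$ for all $m\in\mathcal A_t$.

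**Lemma S2.** *Fix $c'>0$. With probability $1-O(1/p)$, the following hold for all $t$ and distinct $j,m\in\mathcal C_t$.*

*(a) Suppose $v_m$ vanishes on $I\subset\mathcal C_t$. If $v_{jk}\ge c'$ for some $k\in I$, or if $\theta\le2$ and $s((v_{jk})_{k\in I})\ge c'$, then $j$ does not force $m$.*

*(b) If $v_{mk}\ge c'(p^\kappa/x)v_{jk}$ for all $k\in\mathcal C_t$, then $j$ forces $m$.*

*Proof.* Let $q_{jm}$ be the probability of (3.3). By (2.2), $nH(x)\ge p^{\kappa\theta-o(1)}$, and hence $n\tau\ge p^c$. By Chernoff's bound and a union bound, it suffices to show that $q_{jm}/\tau\to\infty$ in (a) and $q_{jm}/\tau\to0$ in (b).

(a) The last two restrictions in (3.3) hold with probability $1-o(1)$. This follows from Lemma S1(b), with $a$ close to $\theta\wedge2$, because $a_n\ge p^{1/(\theta\wedge2)-o(1)}$.

The symmetric variable $T=\sum_{k\in I}v_{jk}\varepsilon_k$ is independent of $(Y_j-T,Y_m,Y_{\mathcal S})$. Also, $P(|T+y|>x)\ge P(|T|>x)/2$ for every $y$. Lévy's inequality for the largest summand now gives
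$$q_{jm}\ge\tfrac14P(|T|>x)\ge\tfrac18P\Big(\max_{k\in I}|v_{jk}\varepsilon_k|>x\Big)\ge c\min\Big\{1,\sum_{k\in I}P(|v_{jk}\varepsilon_k|>x)\Big\}.$$
This is at least $cH(x)$ if $\theta>2$. If $\theta\le2$, it is at least $H(x)p^{-o(1)}$ by Lemma S1(d).

(b) By Lemma S1(c), apart from probability $Cx^{-\theta-2}=o(\tau)$, the event (3.3) requires $|v_{jk}\varepsilon_k|>\delta x$ for some $k$.

If $k\in\mathcal C_t$, then $|v_{mk}\varepsilon_k|\ge c'\delta p^\kappa$. Thus (3.3) also requires $|Y_m-v_{mk}\varepsilon_k|\ge cp^\kappa$. This event is independent of $\varepsilon_k$ and has probability at most $Cp^{-\kappa\alpha}$. By Lemma S1(d, e), these indices contribute at most $H(x)p^{-\kappa\alpha+o(1)}$ in total. This is $o(\tau)$, since $\kappa\alpha=\theta/8>\omega\theta/6$ when $\theta\le2$.

For $k\in\mathcal S$, we treat the three rules in turn.

- Under (R1), Lemma S1(e) bounds the total contribution by $CH(x)p/n\le CH(x)/\log p=o(\tau)$.
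- Under (R2), $|v_{jk}|\le p^{o(1)}/a_n$, so $|v_{kk}\varepsilon_k|\ge a_np^{\kappa-o(1)}$. The last restriction in (3.3) then requires $|Y_k-v_{kk}\varepsilon_k|\ge p^\kappa$. This is independent of $\varepsilon_k$, and the bound used for $\mathcal C_t$ applies again.
- Under (R3), $(v_{jk})_{k\in\mathcal S}$ has scale at most $Cp^{-\omega/3}$. After rescaling, Lemma S1(d) bounds the total by $H(x)p^{-\omega\theta/3+o(1)}=o(\tau)$. ∎

**Lemma S3.** *Let $\theta>2$. There are constants $K$ and $\eta_0\in(0,1)$ such that the following hold for all $t$ with probability $1-O(1/p)$. Rule (iii) discards no node of $\mathcal A_t$. It discards every $m\in\mathcal C_t\setminus\mathcal A_t$ for which $\hat s_m\le K_1$ and $v_{mk}\le\eta_0$ for all $k\in\mathcal C_t\setminus\{m\}$.*

*Proof.* Suppose $\hat s_m\le K_1$. First replace $Y_m,Y_j$ in (3.4) by $U=R_m/\hat s_m$ and $V=R_j/\hat s_j$, and call the result $\Delta^0_{jm}$. With constants independent of $K\ge1$,
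$$c\le E\{Uf_1(U)\}\le C,\qquad E\{Uf_2(U)\}\ge K^2P(|\varepsilon_m|>2KK_1)\ge cK^2H(K).\tag{S.13}$$
If $m\in\mathcal A_t$, then $V$ is a multiple of $U$ plus an independent centered variable. Hence $\Delta^0_{jm}=0$ for every $j$.

For the second assertion, let $j\in\mathcal C_t$ be a parent of $m$, so that $v_{jm}=0$. For $k\in\mathcal C_t\setminus\{m\}$, put $U_k=U-v_{mk}\varepsilon_k$. For $f\in\{f_1,f_2\}$,
$$E\{\varepsilon_kf(U)\}=v_{mk}E\Big\{\varepsilon_k^2\int_0^1f'(U_k+yv_{mk}\varepsilon_k)\,dy\Big\}.$$
For $f_1$ and all large $K$, the expectation on the right is at least
$$E(\varepsilon_k^2;|\varepsilon_k|\le K/2)\,P(|U_k|<K/2)\ge c.$$
For $f_2$, it is at most
$$E\{\varepsilon_k^2;|\varepsilon_k|>K/(2\eta_0)\}+CP(|U_k|>K/2)\le CH(K).$$
Here we used Lemma S1(e) and chose $\eta_0$ small in terms of $K$.

Multiply by $v_{jk}\ge0$, sum over $k$, and use (S.13) and (3.2). For $K$ large,
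$$\Delta^0_{jm}\ge(c-CK^{-2})\sum_{k\in\mathcal C_t}v_{jk}v_{mk}\ge\frac{c\beta\sum_{k\in\mathcal C_t}\pi_{jk}^2}{\hat s_j\hat s_m}\ge c\beta.$$

Fix these $K$ and $\eta_0$. The variables $Y_m-U$ and $Y_j-V$ have $L^2$ norm $O(\sqrt{p/n})$. Since $f_1,f_2$ are bounded and Lipschitz, restoring $Y_m,Y_j$ changes each expectation by $O(\sqrt{p/n})$. The four integrands have bounded variances, so each median of means has error $O(\sqrt{\log p/n})$ with probability at least $1-p^{-5}$.

By (S.13) and a union bound, $|\hat\Delta_{jm}-\Delta^0_{jm}|\le C\beta/\sqrt{\log p}$ simultaneously. For large $p$, the threshold in (iii) separates the two cases. ∎

*Proof of Theorem 1.* Let $m\in\mathcal A_t$. It passes (i) and (iii), so consider (ii) with an admissible $j$. The vector $v_m$ vanishes on $I=\mathcal C_t\setminus\{m\}$.

If $\theta>2$, then $v_{jj}\ge1/K_2$, so $j$ does not force $m$ by Lemma S2(a). If $\theta\le2$, the restriction of $v_j$ to $\mathcal C_t$ has scale at least $c$. Therefore either its restriction to $I$ has scale at least $c'$, or $v_{jm}\ge c'$, for a constant $c'>0$. In the first case $j$ does not force $m$. In the second, $m$ forces $j$ by Lemma S2(b), because $v_{mm}\le C$. Thus $m$ is retained.

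Now let $m\in\mathcal C_t\setminus\mathcal A_t$. By (i), we may assume that $\hat s_m\le K_1$. For any ancestor $j\in\mathcal C_t$ we have $v_{jm}=0$ and $v_{mm}\ge1/K_1$, so $m$ does not force $j$. It suffices to find an admissible ancestor that forces $m$, or to apply (iii).

If $\theta\le2$, take a parent $j\in\mathcal C_t$. By (3.2), $v_{mk}\ge c\beta v_{jk}$ on $\mathcal C_t$, so $j$ forces $m$.

If $\theta>2$, Lemma S3 applies unless $v_{mj}>\eta_0$ for some $j\in\mathcal C_t\setminus\{m\}$. Such a $j$ is an ancestor with $\pi_{mj}\ge c\eta_0$. By (3.2), $s_j\le s_m/\pi_{mj}\le C/\eta_0$, so $j$ is admissible for a suitable $K_2$. Also $v_{mk}\ge c\eta_0v_{jk}$ on $\mathcal C_t$, so $j$ forces $m$. Thus $m$ is discarded in every case. ∎

*Proof of Theorem 2.* For $m\in\mathcal A_t$, the vector $b_m$ contains the true incoming coefficients, and $s_m$ is a constant.

Under (R1) and (R2), $n\ge C_0N(p,\beta)$ and $\psi(\lambda t)\le\lambda^2\psi(t)$ imply that $a_n\ge\sqrt{C_0p\log p}/\beta$. Proposition 1 therefore gives
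$$\|\hat b_m-b_m\|_\infty\le C\sqrt{p\log p}/a_n\le C\beta/\sqrt{C_0}<\beta/2.$$
Under (R3), the bound is $C\beta p^{-\omega/3}\sqrt{\log p}<\beta/2$. Thresholding thus recovers every parent set. Combine this with Theorem 1, decreasing $c$ and increasing $p_0$ if necessary. ∎

### S4. Proof of Theorem 3

In this section $n\le c_*N(p,\beta)$ is the number of original observations, and $c_*$ is a small constant to be chosen. Give every error the law of $\zeta\xi+G$, where the random sign $\zeta$, the reference variable $\xi$ and $G\sim N(0,1)$ are independent. Assumption 1 holds for large $M$.

Let $d=\lfloor(p-1)/2\rfloor$. Use a root, labelled $0$, together with $d$ middle nodes and $d$ leaves. Any remaining node is isolated. For middle nodes $k$ and leaves $m$, set
$$X_k=X_0+\varepsilon_k,\qquad X_m=\beta\mathbf 1\{m=m^*\}X_0+\sum_{k=1}^db_{mk}X_k+\varepsilon_m.$$
Choose the leaf $m^*$ uniformly. Choose the $b_{mk}$ independently from the normal law with mean $1/2$ and variance $d^{-1/2}$. With probability $1-o(1)$ they all lie in $[1/4,1]$. In that case the model belongs to $\mathcal M(p,\beta)$, its layers are fixed, and its graph determines $m^*$. It suffices to bound the probability of identifying $m^*$ by $3/10+o(1)$.

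Reveal the root sample $x_0$, the $n\times d$ matrix $\mathbf Z$ of middle errors, and the terms $\zeta\xi$ of all leaf errors. Put $\mathbf X=x_0\mathbf 1^\top+\mathbf Z$. Given this information and $m^*$, the leaf samples are independent Gaussian vectors with covariance $\boldsymbol\Sigma=\mathbf I+d^{-1/2}\mathbf X\mathbf X^\top$. The extra edge shifts the mean of leaf $m^*$ by $\beta x_0$.

For each $m^*$, the Kullback–Leibler divergence from the law with no extra edge is
$$\mathrm{KL}=\tfrac12\beta^2x_0^\top\boldsymbol\Sigma^{-1}x_0=\tfrac12\min_g\big\{\|\beta x_0-\mathbf Xg\|_2^2+\sqrt d\,\|g\|_2^2\big\}.$$
Hence, for every $g$ with $\mathbf 1^\top g=\beta$, even one depending on $\mathbf Z$,
$$2\,\mathrm{KL}\le\|\mathbf Zg\|_2^2+\sqrt d\,\|g\|_2^2.\tag{S.14}$$
Fano's inequality bounds the conditional probability of success by $(\mathrm{KL}+\log2)/\log d$. It remains to show that $\mathrm{KL}\le(\log d)/10$ with probability at least $4/5$.

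*Case $n\le d/10$.* Let $\mathbf P$ be the orthogonal projection onto the kernel of $\mathbf Z$. The columns of $\mathbf Z$ are independent and symmetric, so the off-diagonal entries of $\mathbf P$ have mean zero. Hence
$$E(\mathbf 1^\top\mathbf P\mathbf 1)=E\operatorname{tr}\mathbf P\ge d-n.$$
Since $\mathbf 1^\top\mathbf P\mathbf 1\le d$, Markov's inequality gives $\mathbf 1^\top\mathbf P\mathbf 1\ge d/2$ with probability at least $4/5$. On this event take $g=\beta\mathbf P\mathbf 1/(\mathbf 1^\top\mathbf P\mathbf 1)$. Then (S.14) gives $\mathrm{KL}\le d^{-1/2}$.

*Case $n>d/10$.* For small $c_*$ we have $c_*p\le n/2$. Therefore $n\le2c_*/\psi(\beta/\sqrt{p\log p})$, which implies
$$\beta^2a_n^2\le2c_*p\log p.$$
For a large constant $\lambda$, each column satisfies
$$P(\|\mathbf Z_k\|_2>\lambda a_n)\le Cn\psi\{1/(\lambda a_n)\}\le C\lambda^{-\alpha}\le1/4.$$
Thus $J=\{k:\|\mathbf Z_k\|_2\le\lambda a_n\}$ has at least $d/2$ elements with probability $1-o(1)$. On this event take $g=\beta\mathbf 1_J/|J|$, for which $\sqrt d\,\|g\|_2^2=o(1)$. Given the absolute values of the entries of $\mathbf Z$, the expectation of $\|\mathbf Zg\|_2^2$ is
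$$\frac{\beta^2}{|J|^2}\sum_{k\in J}\|\mathbf Z_k\|_2^2\le\frac{2\lambda^2\beta^2a_n^2}{d}\le Cc_*\log d.$$
For small $c_*$, Markov's inequality and (S.14) complete the proof. ∎
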